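\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Algorithm}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bfseries Margin collapse and a cube-root law for classification with a fractional regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study cross-entropy classification regularized by a ratio of norms such as $\ell_1/\ell_2$. This is the model on which Liu, Chen, Dao, Shao and Jian test their Bregman proximal linearized ADMM, whose convergence theory assumes bounded iterates. We show that for separable data and weak regularization the iterates are unbounded, and we determine their asymptotics without any nondegeneracy condition. They converge in direction. Unless the limit is a critical point of the ratio itself, its margin is zero and $\|x_k\|^3\sim c\,k\log k$, where $c$ is given by a linear program. Thus an arbitrarily small fractional regularizer can replace the maximum-margin bias of gradient descent by a zero-margin bias. As the regularization weight $\gamma$ tends to zero, the iterates first reach the maximum-margin classifier and then leave it along an explicit curve, on the time scale $\gamma^{-1}\log^2(1/\gamma)$. For subgradient flows of homogeneous networks of degree $\nu$, we prove the same collapse and, under a constraint qualification, the law $\|x(t)\|^{\nu+2}\asymp t\log t$.
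\end{abstract}

\noindent{\bf Mathematics Subject Classification (MSC 2020):} 90C32, 90C26, 65K05, 68T07.

\section{Introduction}\label{sec:intro}

The subject of this paper is the fractional program
\begin{equation}\label{eq:P}
\min_{x\in\R^n\setminus\{0\}}\Phi(x):=L(x)+\gamma R(x),\qquad
L(x):=\frac1N\sum_{i=1}^N\log\Big(1+\sum_{j\in\mathcal J_i}e^{-a_j^\top x}\Big),\quad
R(x):=\frac{h(x)}{\|x\|}.
\end{equation}
Here $\gamma>0$, $h$ is a polyhedral norm, $\|\cdot\|$ is the Euclidean norm, and $\mathcal J_1,\dots,\mathcal J_N$ are disjoint index sets with $K-1\ge1$ elements each. The \emph{margin} of $x$ is $m(x):=\min_ja_j^\top x$, and its \emph{normalized margin} is $m(x)/\|x\|$. We assume that the data are \emph{separable}, that is, $\kappa:=\max_{\|x\|=1}m(x)>0$. The first example below explains the model, and the second shows the phenomenon.

\begin{example}[Softmax classification]
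Consider a linear classifier with $K$ classes and $N$ samples. Let $j\in\mathcal J_i$ run over the wrong labels of sample $i$, and let $a_j^\top x$ be the correct logit minus the wrong one. Then $L$ is the cross-entropy loss. With $h=\|\cdot\|_1$, problem \eqref{eq:P} is the model of \cite[Example 1.2 and Section 4]{LCDSJ}.
\end{example}

\begin{example}\label{ex:two}
Let $n=N=K=2$, $h=\|\cdot\|_1$, $a_1=(-1,3)$ and $a_2=(1,-2)$. For $\gamma=0$, gradient descent satisfies $x_k/\log k\to(5,2)$, the maximum-margin classifier. For every small $\gamma>0$, our results for the step size $1/\tau$ give
\[
\frac{x_k}{\|x_k\|}\to\frac{(3,1)}{\sqrt{10}},\qquad \|x_k\|^3\sim\frac{\gamma}{5\tau}\,k\log k .
\]
The limiting decision boundary passes through the first sample.
\end{example}

\subsection{Related work}

The ratio $\ell_1/\ell_2$ is a standard scale-invariant measure of sparsity \cite{Hoyer}. It is used in signal recovery \cite{Rahimi,ZYP} and in the training of sparse networks \cite{DeepHoyer}. Proximal methods for fractional programs were developed in \cite{BC,BDL,ZZL}. Liu et al.\ \cite{LCDSJ} combined the reformulation of \cite{ZZL} with a linearized ADMM for nonlinear constraints (see also \cite{EN,ZZZ}), and called the result BPLADMM. They proved convergence and rates for bounded iterates. Recent work on ADMM with two nonsmooth blocks \cite{LYCM} likewise concerns finite cluster points. It is known from compressed sensing that an $\ell_1/\ell_2$ model can have unbounded minimizing sequences, and Zeng, Yu and Pong \cite{ZYP} gave conditions that exclude this.

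Unbounded iterates are well understood when $\gamma=0$. Soudry et al.\ \cite{Soudry} showed that gradient descent grows like $\log k$ in the maximum-margin direction. Lyu and Li \cite{LyuLi} and Ji and Telgarsky \cite{JT} extended this picture to homogeneous networks of degree $\nu$, where the norm grows like $(\log t)^{1/\nu}$. A vanishing norm penalty also selects a maximum-margin classifier \cite{RZH}. Small weight decay is known to produce two-phase dynamics \cite{Grok,BPD}.

Following the proof of Thom's gradient conjecture \cite{KMP}, Do, Jentzen and Kuckuck \cite{DJK} proved that unbounded gradient trajectories of definable $C^1$ functions converge in direction. That theorem identifies neither the limit nor the rate of escape, and we do not use it.

\subsection{Motivation}

A scale-invariant regularizer exerts no radial force, while the loss pushes every separating classifier outward. Hence no critical point of \eqref{eq:P} separates the data. A theory for bounded iterates therefore says nothing about the runs in which the loss tends to zero. The maximum-margin theory does not apply to these runs either. At a fixed positive normalized margin the gradient of $L$ is exponentially small in $\|x\|$, whereas that of $R$ has order $1/\|x\|$. The regularizer eventually competes with the loss, however small $\gamma$ is. We ask which classifier is then learned, and how fast.

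\subsection{Contributions}

\begin{enumerate}
\item We classify the runs of BPLADMM on \eqref{eq:P}, for every penalty $\rho>0$, every relaxation factor $r\in(0,2)$ and every large proximal weight $\tau$ (Theorem~\ref{thm:main}). For small $\gamma$ they are unbounded and converge in direction to a point $\theta^*$. Either $\theta^*$ is a critical point of $R$ that separates the data, or $m(\theta^*)=0$ and
\[
\|x_k\|^3\sim\frac{\gamma\Lambda}{\tau}\,k\log k,\qquad
L(x_k)\sim\frac{\gamma\Lambda}{\|x_k\|},\qquad m(x_k)=\log\|x_k\|+O(1).
\]
The constant $\Lambda>0$ is the value of the linear program \eqref{eq:LP}. For $\ell_1/\ell_2$, the first alternative requires a separator with entries in $\{0,\pm1\}$. We do not assume unique multipliers or strict complementarity, and $\theta^*$ may be a saddle point.

\item We find the limit of the trajectory as $\gamma\to0$ (Theorem~\ref{thm:small}). It is the subgradient flow of $R$ on $\{m\ge1\}$, started at the maximum-margin classifier. If this flow approaches a locally minimizing direction, then that direction is exactly the limit of the algorithm for all small $\gamma$.

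\item We extend the collapse and the growth law to subgradient flows of homogeneous networks with general scale-invariant regularizers (Theorem~\ref{thm:deep}).
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:pre} collects facts about the model. Section~\ref{sec:alg} states and analyzes the algorithm. Section~\ref{sec:deep} treats homogeneous networks, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We write $\partial$ for the limiting subdifferential, $t_+:=\max\{t,0\}$, and $\mathcal C_b:=\{x:m(x)\ge b\}$. The letters $c,C$ denote positive constants that may change from line to line. The relation $u\asymp v$ means $cv\le u\le Cv$, and $u\sim v$ means $u/v\to1$.

The probability assigned to the correct label of sample $i$ is $F_i(x):=(1+\sum_{j\in\mathcal J_i}e^{-a_j^\top x})^{-1}$. Thus $L=f\circ F$ with $f(u):=-\frac1N\sum_i\log u_i$. The function $L$ is convex, both $L$ and $\nabla L$ are Lipschitz, $L(0)=\log K$, and
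\[
-\nabla L(x)=\sum_jq_j(x)a_j,\qquad q_j(x):=\tfrac1NF_i(x)e^{-a_j^\top x}\quad(j\in\mathcal J_i).
\]
Put $Q:=\sum_jq_j=\frac1N\sum_i(1-F_i)\le1$. Pairing $\nabla L$ with a unit vector of margin $\kappa$ gives the first of the relations
\begin{equation}\label{eq:Q}
\|\nabla L(x)\|\ge\kappa Q(x),\qquad m(x)\le0\ \Longrightarrow\ Q(x)\ge\tfrac1{2N}.
\end{equation}
The second holds because some $F_i(x)\le1/2$. Moreover, $L\le Ce^{-m}$ everywhere, and on each sublevel set of $L$,
\begin{equation}\label{eq:level}
m(x)\ge-C,\qquad F_i(x)\ge c,\qquad L(x)\ge ce^{-m(x)}.
\end{equation}

For $x\ne0$, the quotient and sum rules give
\[
\partial R(x)=\frac{\partial h(x)}{\|x\|}-\frac{h(x)}{\|x\|^3}x,\qquad \partial\Phi(x)=\nabla L(x)+\gamma\partial R(x).
\]
The algorithm approximates $R(x')-R(x)$ by
\[
\Delta(x',x):=\frac{h(x')-h(x)}{\|x\|}-\frac{h(x)}{\|x\|^3}\ip{x}{x'-x}.
\]

\begin{lemma}\label{lem:R}
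Let $x,x'\ne0$ and $\xi\in\partial R(x)$. Then:
\begin{enumerate}[(i)]
\item $\ip{\xi}{x}=0$ and $\|\xi\|\le C/\|x\|$;
\item $|R(x')-R(x)-\Delta(x',x)|\le C\|x'-x\|^2/\|x\|^2$ if $\|x'-x\|\le\|x\|/2$;
\item $\ip{\xi}{x'-x}\le R(x')-R(x)+C\|x'-x\|^2/\|x\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Subgradients $s\in\partial h(x)$ are bounded and satisfy $\ip sx=h(x)$, which gives (i). For (ii), write
\[
R(x')-R(x)=\frac{h(x')-h(x)}{\|x\|}+h(x')\Big(\frac1{\|x'\|}-\frac1{\|x\|}\Big),
\]
expand $1/\|\cdot\|$ at $x$, and use the Lipschitz continuity of $h$. If $\|x'-x\|\le\|x\|/2$, then (iii) follows from (ii) and the convexity of $h$. Otherwise it follows from (i) and the boundedness of $R$.
\end{proof}

\begin{definition}
For a unit vector $\theta\in\mathcal C_0$, let $J(\theta):=\{j:a_j^\top\theta=0\}$. We call $\theta$ a \emph{stationary direction} if $\sum_{j\in J(\theta)}\mu_ja_j\in\partial R(\theta)$ for some $\mu\ge0$. Its \emph{price of margin} is
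\begin{equation}\label{eq:LP}
\Lambda(\theta):=\min\big\{h'(\theta;v):\ v\perp\theta,\ \ a_j^\top v\ge1\ \text{for } j\in J(\theta)\big\},
\end{equation}
where $h'(\theta;\cdot)$ is the directional derivative. The solution set of \eqref{eq:LP} is denoted by $\mathcal V(\theta)$.
\end{definition}

Every unit vector that locally minimizes $R$ on $\mathcal C_0$ is a stationary direction.

\begin{lemma}\label{lem:stat}
There are finitely many stationary directions. Let $\theta$ be one of them. Then $\mathcal V(\theta)\ne\emptyset$ and $\Lambda:=\Lambda(\theta)\ge0$. Moreover, put
\[
\phi:=h'(\theta;\cdot),\qquad Z(y):=\frac1N\sum_{j\in J(\theta)}e^{-a_j^\top y},\qquad
W(t,y):=tZ(y)+\gamma\phi(y)-\gamma\Lambda\log t .
\]
Then $W_*:=\inf\{W(t,y):t>0,\ y\perp\theta\}$ is finite. For each $\varepsilon>0$ and all large $t$, there is $y^\circ(t)\perp\theta$ with $\|y^\circ(t)\|=O(\log t)$ and $W(t,y^\circ(t))\le W_*+\varepsilon$.
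\end{lemma}

\begin{proof}
Stationarity means that $s-h(\theta)\theta=\sum_{j\in J(\theta)}\mu_ja_j$ for some $s\in\partial h(\theta)$ and $\mu\ge0$. Let $\theta'$ be stationary with $J(\theta')=J(\theta)$ and $\partial h(\theta')=\partial h(\theta)$. Pairing with $\theta'$ gives $h(\theta')=h(\theta)\ip\theta{\theta'}$. By symmetry $h(\theta)=h(\theta')\ip\theta{\theta'}$, so $\theta'=\theta$. There are finitely many pairs $(J,\partial h)$, which proves the first claim.

For $v\perp\theta$ we have $\phi(v)\ge\ip sv=\sum\mu_ja_j^\top v$, so the objective of \eqref{eq:LP} is nonnegative on the feasible set. That set contains a multiple of the projection of a separator onto $\theta^\perp$. Since $\phi$ is polyhedral, a solution $v^*$ exists.

If $J(\theta)=\emptyset$, then $\Lambda=W_*=0$. Otherwise, linear programming duality gives $\mu^*\ge0$ with $\sum\mu_j^*=\Lambda$ and $\phi(y)\ge\sum_{j\in J(\theta)}\mu^*_ja_j^\top y$ on $\theta^\perp$. With $b:=\min_{j\in J(\theta)}a_j^\top y-\log t$, we get $W(t,y)\ge e^{-b}/N+\gamma\Lambda b$, which is bounded below. Finally, choose $(t_0,\bar y)$ with $W(t_0,\bar y)\le W_*+\varepsilon$. Since $\phi$ is sublinear, $y^\circ(t):=\bar y+v^*\log(t/t_0)$ satisfies $W(t,y^\circ(t))\le W(t_0,\bar y)$ for $t\ge t_0$.
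\end{proof}

We use Hoffman's bound \cite{Hoffman}: the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. We also use the following result.

\begin{lemma}[{\cite[Theorem 2.9]{ABS}}]\label{lem:ABS}
Let $P$ be a proper lower semicontinuous function with the Kurdyka--{\L}ojasiewicz (KL) property. Suppose that $P(z_{k+1})\le P(z_k)-c\|z_{k+1}-z_k\|^2$ and $\dist(0,\partial P(z_{k+1}))\le C\|z_{k+1}-z_k\|$. If $\{z_k\}$ has a cluster point at which $P$ is continuous, then it converges to that point, and the point is critical.
\end{lemma}

\section{BPLADMM and asymptotic analysis}\label{sec:alg}

\subsection{The algorithm}

Write \eqref{eq:P} as $\min\{f(u)+\gamma R(x):F(x)=u\}$. We apply \cite[Algorithm 3.1]{LCDSJ} with the kernel $\frac12x^\top(\tau I-\rho\nabla F(x_k)^\top\nabla F(x_k))x$, which turns the $x$-step into a proximal step for $h$. The probabilities of wrong labels are omitted from $u$: they do not enter $f$, and their multipliers stay zero under the initialization below. Throughout,
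\[
g_k:=\|x_k\|,\qquad \theta_k:=x_k/g_k,\qquad d_k:=x_{k+1}-x_k .
\]

\begin{algo}[BPLADMM]\label{alg}
Choose $\rho,\tau>0$, $r\in(0,2)$ and $x_0\ne0$. Set $u_0=F(x_0)$ and $\lambda_0=\nabla f(u_0)$. For $k\ge0$, put $H_k:=\lambda_k+\rho(F(x_k)-u_k)$ and compute
\begin{align*}
x_{k+1}&=\argmin_x\Big\{\frac{\gamma}{g_k}h(x)+\Big\langle\nabla F(x_k)^\top H_k-\frac{\gamma h(x_k)}{g_k^3}x_k,\,x\Big\rangle+\frac\tau2\|x-x_k\|^2\Big\},\\
u_{k+1}&=\argmin_{u>0}\Big\{f(u)-\ip{\lambda_k}{u}+\frac\rho2\|F(x_{k+1})-u\|^2\Big\},\\
\lambda_{k+1}&=\lambda_k+r\rho\,(F(x_{k+1})-u_{k+1}).
\end{align*}
\end{algo}

The optimality condition of the $x$-step reads
\begin{equation}\label{eq:opt}
\tau d_k=\sum_j\hat q_{j,k}a_j-\frac{\gamma}{g_k}s_{k+1}+\frac{\gamma h(x_k)}{g_k^3}x_k,\qquad s_{k+1}\in\partial h(x_{k+1}),
\end{equation}
where $\hat q_{j,k}:=-NF_i(x_k)H_{k,i}\,q_j(x_k)$ for $j\in\mathcal J_i$. With $\lambda_{-1}:=\lambda_0$, define
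\[
\pi_k:=\nabla f(F(x_k)),\qquad \zeta_k:=\lambda_{k-1}-\pi_k,\qquad
P_k:=\Phi(x_k)+\|\zeta_k\|^2,\qquad D_k:=\|d_k\|+\|\zeta_k\|.
\]
Replacing $\nabla F(x_k)^\top H_k$ by $\nabla L(x_k)$ gives a proximal gradient method of the type studied in \cite{ZZL}. All results of this section hold for that method as well, with $\zeta_k=0$ in the proofs.

\begin{assumption}\label{ass}
A number $\bar P<\log K$ is fixed, $\Phi(x_0)\le\bar P$, and $\tau\ge\tau_0$. The threshold $\tau_0$ is chosen in Lemma~\ref{lem:descent} and depends only on the data, $h$, $\rho$, $r$ and $\bar P$.
\end{assumption}

The condition on $x_0$ asks for an objective value below the loss of uniform guessing. It keeps the iterates away from the origin. Assumption~\ref{ass} is in force for the rest of this section.

\subsection{Preliminary convergence results}

The constants in the next two lemmas do not depend on $\gamma$ or $x_0$.

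\begin{lemma}[Descent and relative error]\label{lem:descent}
If $\tau_0$ is large enough, then for all $k$ we have $g_k\ge c$, $\|d_k\|\le\min\{1,g_k/2\}$, and
\begin{gather}
P_{k+1}\le P_k-cD_k^2,\qquad \dist(0,\partial\Phi(x_{k+1}))+\|\zeta_{k+1}\|\le CD_k,\label{eq:descent}\\
|\hat q_{j,k}-q_j(x_k)|\le2N\|\zeta_k\|\,q_j(x_k),\qquad Q(x_k)+Q(x_{k+1})\le C(D_k+\gamma/g_k).\label{eq:weights}
\end{gather}
Moreover, $D_k\asymp\|d_k\|+\|\zeta_{k+1}-\zeta_k\|$, and there are $\xi_{k+1}\in\partial R(x_{k+1})$ and $e_k$ with
\begin{equation}\label{eq:inexact}
\tau d_k=-\nabla L(x_k)-\gamma\xi_{k+1}+e_k,\qquad \|e_k\|\le CD_k(D_k+\gamma).
\end{equation}
In particular, $\sum_kD_k^2\le C$.
\end{lemma}

\begin{proof}
We have $P_0=\Phi(x_0)\le\bar P$ and $\gamma\le\bar P/\min R$. Suppose inductively that $P_k\le\bar P$. Then \eqref{eq:level} holds at $x_k$, and $\pi_k,\zeta_k$ are bounded. Since $L$ is Lipschitz and $L(0)>\bar P$, also $g_k\ge c$. Until $\tau_0$ is chosen, the constants are independent of $\tau$.

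Fix a coordinate $i$ and omit it from the notation. The $u$-step, or the initialization if $k=0$, gives $-1/(Nu_k)=\lambda_{k-1}+\rho(F(x_k)-u_k)$. Since $\pi_k=-1/(NF(x_k))$, this is equivalent to
\[
\rho(F(x_k)-u_k)=-\vartheta\zeta_k,\qquad \vartheta:=\frac{\rho}{\rho+1/(NF(x_k)u_k)}\in(0,1).
\]
Thus $-1/(Nu_k)=\pi_k+(1-\vartheta)\zeta_k$ is bounded. Hence $\vartheta\ge c$, and $|1-r\vartheta|\le\beta$ for a constant $\beta<1$. The multiplier step now gives
\begin{equation}\label{eq:zeta}
H_k=\pi_k+(1-(1+r)\vartheta)\zeta_k,\qquad \zeta_{k+1}=(1-r\vartheta)\zeta_k+\pi_k-\pi_{k+1}.
\end{equation}
The first identity proves the first bound in \eqref{eq:weights}. The right side of \eqref{eq:opt} is therefore bounded, so $\|d_k\|\le C/\tau\le\min\{1,g_k/2\}$ for large $\tau$. Each $\log F_i$ is Lipschitz, so $\|\pi_{k+1}-\pi_k\|\le C\|d_k\|$. The second identity then gives $D_k\asymp\|d_k\|+\|\zeta_{k+1}-\zeta_k\|$ and
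\[
\|\zeta_{k+1}\|^2\le\beta\|\zeta_k\|^2+C\|d_k\|^2 .
\]
Pair \eqref{eq:opt} with $d_k$. Using $\ip{s_{k+1}}{d_k}\ge h(x_{k+1})-h(x_k)$, Lemma~\ref{lem:R}(ii) and the Lipschitz continuity of $\nabla L$, we obtain
\[
\Phi(x_{k+1})-\Phi(x_k)\le-(\tau-C)\|d_k\|^2+C\|\zeta_k\|\|d_k\|.
\]
For large $\tau_0$, the last two inequalities imply $P_{k+1}\le P_k-cD_k^2$. This closes the induction. We also take $\tau_0$ larger than the Lipschitz constant of $\nabla L$.

Put $\xi_{k+1}:=s_{k+1}/g_{k+1}-h(x_{k+1})x_{k+1}/g_{k+1}^3$. Then \eqref{eq:opt} gives the equation in \eqref{eq:inexact}, with $\|e_k\|\le C\|\zeta_k\|Q(x_k)+C\gamma\|d_k\|\le CD_k$. This proves the second part of \eqref{eq:descent}. It also bounds $\|\nabla L\|$ at $x_k$ and $x_{k+1}$ by $C(D_k+\gamma/g_k)$. Now \eqref{eq:Q} yields the second bound in \eqref{eq:weights}, and this in turn yields the stated bound on $e_k$.
\end{proof}

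\begin{lemma}[Escape]\label{lem:escape}
Let $B_k:=\sum_j\hat q_{j,k}\,a_j^\top x_{k+1}$.
\begin{enumerate}[(i)]
\item For all $l\ge k$, $\ \big|g_l^2-g_k^2-\frac2\tau\sum_{i=k}^{l-1}B_i\big|\le C$.
\item Either $g_k\to\infty$, or $x_k$ converges to a critical point $x^*$ of $\Phi$ with $m(x^*)\le0$ and $c\le\|x^*\|\le C\gamma$. In particular, there is $\gamma_0>0$ such that $g_k\to\infty$ whenever $\gamma<\gamma_0$.
\item There is a constant $\bar g$ such that, if $g_k\ge\bar g$, then $g_l\ge g_k/2$ for all $l\ge k$, and $g_l\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Pairing \eqref{eq:opt} with $x_{k+1}$ gives $\tau\ip{d_k}{x_{k+1}}=B_k-\gamma\Delta(x_{k+1},x_k)$. By Lemma~\ref{lem:R}(ii),
\[
g_{k+1}^2-g_k^2=\tfrac2\tau B_k-\tfrac{2\gamma}\tau\big(R(x_{k+1})-R(x_k)\big)+O(D_k^2).
\]
Summation proves (i).

(ii) Set $R(0):=\min R$. The function $\Phi(x)+\|\zeta\|^2$ is lower semicontinuous and definable in the real exponential field, so it has the KL property \cite{BDLS}. If $g_k\not\to\infty$, then Lemmas~\ref{lem:ABS} and~\ref{lem:descent} show that $x_k$ converges to a critical point $x^*$ with $\|x^*\|\ge c$. By Lemma~\ref{lem:R}(i), $\sum_jq_j(x^*)a_j^\top x^*=0$, so $m(x^*)\le0$. By \eqref{eq:Q}, $\kappa/(2N)\le\|\nabla L(x^*)\|\le C\gamma/\|x^*\|$.

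(iii) The bounds $q_j(x)\le e^{-a_j^\top x}$, \eqref{eq:level} and \eqref{eq:weights} give $|B_i|\le C$. If $B_i<0$, then some $\hat q_{j,i}<0$ or $m(x_{i+1})<0$. By \eqref{eq:Q} and \eqref{eq:weights}, either event forces $D_i\ge c$, provided that $g_i$ exceeds a constant $g'$. The number of such indices is bounded because $\sum D_i^2\le C$. By (i), $g_l^2\ge g_k^2-C$ as long as $g_k,\dots,g_{l-1}\ge g'$. For large $\bar g$, induction gives $g_l\ge g_k/2$ for all $l\ge k$, and this excludes the second alternative in (ii).
\end{proof}

From here to the end of Subsection~\ref{sub:law}, constants may depend on the run.

\begin{lemma}[Convergence in direction]\label{lem:dir}
If $g_k\to\infty$, then $\theta_k$ converges to a stationary direction.
\end{lemma}

\begin{proof}
We use a length argument in the manner of \cite{KMP}. Let $\theta$ be a cluster point of $\{\theta_k\}$. By \eqref{eq:level}, $\theta\in\mathcal C_0$. Suppose that $\theta$ is not stationary. Then the polyhedron $\partial R(\theta)-\operatorname{cone}\{a_j:j\in J(\theta)\}$ has positive distance from the origin. If $x/\|x\|$ is close to $\theta$ and $\|x\|$ is large, then $\partial h(x)\subseteq\partial h(\theta)$, and $\|x\|q_j(x)$ is small for $j\notin J(\theta)$. Hence $\|x\|\dist(0,\partial\Phi(x))\ge c$ at such points. By \eqref{eq:descent}, there is $\delta>0$ such that, for large $k$ with $\|\theta_{k+1}-\theta\|\le\delta$,
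\[
P_k-P_{k+1}\ge c\|d_k\|/g_k\ge c\big(\|\theta_{k+1}-\theta_k\|+|\log g_{k+1}-\log g_k|\big).
\]
The sequence $P_k$ converges, and $\theta_{k+1}-\theta_k\to0$. Starting from a late index with $\|\theta_k-\theta\|<\delta/4$, the directions therefore never leave the $\delta$-ball. Then $\log g_k$ is bounded, a contradiction.

Thus the cluster set is finite by Lemma~\ref{lem:stat}. It is connected because $\theta_{k+1}-\theta_k\to0$, so it is a single point.
\end{proof}

\subsection{Margin collapse and the cube-root law}\label{sub:law}

Until Theorem~\ref{thm:main}, suppose that $g_k\to\infty$ and $\theta_k\to\theta^*$. Let $J,\Lambda,\phi,Z,W,W_*$ be the objects of Lemma~\ref{lem:stat} at $\theta^*$, and let $R^*:=R(\theta^*)$. Write
\[
x_k=p_k\theta^*+y_k,\quad y_k\perp\theta^*,\qquad E_k:=P_k-\gamma R^* .
\]
Then $\|y_k\|=o(g_k)$. For large $k$, we have $0\le g_k-p_k\le\|y_k\|^2/g_k$ and
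\begin{equation}\label{eq:local}
h(x_k)=p_kR^*+\phi(y_k),\quad s_{k+1}\in\partial h(\theta^*),\quad
\hat q_{j,k}\ge0\ \text{ for all } j,\quad \hat q_{j,k}\le e^{-cg_k}\ \text{ for } j\notin J.
\end{equation}
The first two relations hold because $h$ is polyhedral, and the last two because $\zeta_k\to0$. Consequently,
\begin{equation}\label{eq:gE}
g_kE_k=g_kL(x_k)+\gamma\phi(y_k)+g_k\|\zeta_k\|^2+O(\|y_k\|^2/g_k).
\end{equation}

At a saddle or a degenerate point, there are directions in which $y$ can grow without increasing the objective. The next lemma shows that a run converging to $\theta^*$ cannot move far in these directions.

\begin{lemma}\label{lem:y}
For large $k$, $\ \|y_k\|\le C\big(1+(g_kE_k)_+\big)$.
\end{lemma}

\begin{proof}
Consider the polyhedral cone $\mathcal T:=\{v\perp\theta^*:\phi(v)\le0,\ a_j^\top v\ge0\text{ for }j\in J\}$. For a unit vector $v\in\mathcal T$ we have $\ip{s_{k+1}}v\le\phi(v)\le0$. Hence \eqref{eq:opt} and \eqref{eq:local} give
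\[
\ip v{y_{k+1}}\ge\Big(1+\frac{\gamma R(x_k)}{\tau g_k^2}\Big)\ip v{y_k}-Ce^{-cg_k}.
\]
Since $g_k\le g_l+\sqrt k\,(\sum_{i\ge l}\|d_i\|^2)^{1/2}$ for $k\ge l$, we have $g_k^2=o(k)$. So there is an index $k'$, independent of $v$, such that $k\ge k'$ and $\ip v{y_k}\ge1$ imply $\ip v{y_{k+1}}\ge(1+1/k)\ip v{y_k}$. If this happened once, then $g_k$ would grow at least linearly, which is impossible. Thus the projection of $y_k$ onto $\mathcal T$ has norm at most $1$ for $k\ge k'$.

For $j\in J$ we have $a_j^\top y_k=a_j^\top x_k\ge-C$. Hoffman's bound gives
\[
\|y_k\|\le1+\dist(y_k,\mathcal T)\le C(1+\phi(y_k)_+).
\]
Finally, $\gamma\phi(y_k)\le g_kE_k+o(\|y_k\|)$ by \eqref{eq:gE}, and the last term can be absorbed.
\end{proof}

The next lemma shows that $y_k$ nearly minimizes the slowly varying convex function $W(g_k,\cdot)$.

\begin{lemma}\label{lem:track}
Let $G_k:=g_kE_k-\gamma\Lambda\log g_k-W_*$. Then $\limsup_kG_k\le0$.
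\end{lemma}

\begin{proof}
Fix $\varepsilon>0$; constants may depend on it. Let $k$ be large with $G_k\ge2\varepsilon$. Take $y^\circ=y^\circ(g_k)$ from Lemma~\ref{lem:stat} and put $x^\circ:=p_k\theta^*+y^\circ$. Then
\[
L(x^\circ)\le Z(y^\circ)+e^{-cg_k},\qquad h(x^\circ)=p_kR^*+\phi(y^\circ).
\]
Every $\eta\in\partial\Phi(x_k)$ satisfies $g_k\eta=g_k\nabla L(x_k)+\gamma s-\gamma R(x_k)\theta_k$ for some $s\in\partial h(x_k)$. Pair this with $x_k-x^\circ=y_k-y^\circ$. The convexity of $L$ and $h$, together with \eqref{eq:gE}, gives
\[
g_k\ip\eta{y_k-y^\circ}+g_k\|\zeta_k\|^2\ge G_k-\varepsilon-C\,\frac{\|y_k\|^2+\log^2g_k}{g_k}.
\]
By Lemma~\ref{lem:y}, $\|y_k\|\le C(G_k+\log g_k)$. The last term is therefore $O(\log^2g_k/g_k)$ if $G_k\le\log g_k$. Otherwise it is $o(G_k)$, because $\|y_k\|=o(g_k)$. So the right side is at least $G_k/3$. Since $\|y_k-y^\circ\|\le CG_k\log g_k$, we conclude that
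\begin{equation}\label{eq:slope}
G_k\ge2\varepsilon\quad\Longrightarrow\quad\dist(0,\partial\Phi(x_k))+\|\zeta_k\|\ge\frac{c}{g_k\log g_k}.
\end{equation}

Put $b(t):=(\gamma\Lambda\log t+W_*+2\varepsilon)/t$ and $U_k:=E_k-b(g_k)=(G_k-2\varepsilon)/g_k$. If $k$ is large and $U_{k+1}\ge0$, then \eqref{eq:descent} and \eqref{eq:slope} give $D_k\ge c/(g_k\log g_k)$. Since $|b'(t)|\le C\log t/t^2$,
\[
U_{k+1}\le U_k-\frac{c\|d_k\|}{g_k\log g_k}+\frac{C\|d_k\|\log g_k}{g_k^2}
\le U_k-c\,|\log\log g_{k+1}-\log\log g_k|.
\]
Because $\log\log g_k\to\infty$, we cannot have $U_k\ge0$ for all large $k$. The same inequality shows that $U_k<0$ implies $U_{k+1}<0$ for large $k$. Hence $G_k<2\varepsilon$ eventually.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that the data are separable and Assumption~\ref{ass} holds. Then exactly one of the following cases occurs.
\begin{enumerate}[(a)]
\item The sequence $x_k$ converges to a critical point $x^*$ of $\Phi$ with $m(x^*)\le0$. This case is impossible if $\gamma<\gamma_0$.
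\item There is a unit vector $\theta^*$ with $m(\theta^*)>0$ and $0\in\partial R(\theta^*)$ such that
\[
x_k=\frac{\log k}{m(\theta^*)}\,\theta^*+O(1).
\]
\item The directions $\theta_k$ converge to a stationary direction $\theta^*$ with $m(\theta^*)=0$ and $\Lambda:=\Lambda(\theta^*)>0$, and
\begin{gather*}
g_k^3\sim\frac{\gamma\Lambda}{\tau}\,k\log k,\qquad m(x_k)=\log g_k+O(1),\\
L(x_k)\sim\frac{\gamma\Lambda}{g_k},\qquad \Phi(x_k)-\gamma R(\theta^*)\sim\frac{\gamma\Lambda\log g_k}{g_k}.
\end{gather*}
Moreover, $x_k=g_k\theta^*+v_k\log g_k+O(1)$ with $v_k\in\mathcal V(\theta^*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:escape} and~\ref{lem:dir}, either (a) holds or we are in the setting of this subsection. In the latter case, Lemmas~\ref{lem:y} and~\ref{lem:track} and then \eqref{eq:gE} give
\begin{equation}\label{eq:ybound}
\|y_k\|\le C(1+\Lambda\log g_k),\qquad L(x_k)=O(\log g_k/g_k).
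\end{equation}
In particular, $g_k-p_k\to0$.

\emph{Case $J=\emptyset$.} Here $m^*:=m(\theta^*)>0$, $0\in\partial R(\theta^*)$ and $\Lambda=0$, so $y_k$ is bounded. Hence $B_k\asymp g_ke^{-m^*g_k}$. By Lemma~\ref{lem:escape}(i), the number $S_k:=(\frac2\tau\sum_{i<k}B_i)^{1/2}$ is defined for large $k$ and equals $g_k+o(1)$. Thus $S_{k+1}-S_k\asymp e^{-m^*S_k}$, which gives $e^{m^*S_k}\asymp k$. This proves (b).

\emph{Case $J\ne\emptyset$.} If $\Lambda=0$, then $a_j^\top x_k=a_j^\top y_k$ would be bounded for $j\in J$. This contradicts $L(x_k)\to0$, so $\Lambda>0$. By \eqref{eq:ybound},
\[
Z(y_k)=L(x_k)+O\big(L(x_k)^2+e^{-cg_k}\big)=L(x_k)+o(1/g_k).
\]
Hence \eqref{eq:gE} becomes $G_k=W(g_k,y_k)-W_*+g_k\|\zeta_k\|^2+o(1)$. By Lemma~\ref{lem:track}, $W(g_k,y_k)\to W_*$. For each fixed $t>0$ we have $W(tg_k,y_k)\ge W_*$, and subtraction gives
\[
(t-1)\,g_kZ(y_k)\ge\gamma\Lambda\log t-o(1).
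\]
Let $k\to\infty$, and then let $t\to1$ from both sides. This gives $g_kZ(y_k)\to\gamma\Lambda$, and therefore
\begin{equation}\label{eq:phi}
g_kL(x_k)\to\gamma\Lambda,\qquad \phi(y_k)=\Lambda\log g_k+O(1).
\end{equation}
The formula for $m(x_k)$ follows from $L\asymp e^{-m}$, and the formula for $\Phi(x_k)$ follows from \eqref{eq:gE}. The vector $y_k/\log g_k$ violates the inequalities $\phi(v)\le\Lambda$ and $a_j^\top v\ge1$, $j\in J$, by $O(1/\log g_k)$. Hoffman's bound gives the expansion of $x_k$.

It remains to find the growth rate. Pair \eqref{eq:opt} with $\theta^*$. By \eqref{eq:local}, $\ip{s_{k+1}}{\theta^*}=R^*$, and so
\[
\tau(p_{k+1}-p_k)=\frac{\gamma}{g_k^3}\big(p_k\phi(y_k)-R^*\|y_k\|^2\big)+O(e^{-cg_k})\sim\frac{\gamma\Lambda\log p_k}{p_k^2},
\]
where we used \eqref{eq:ybound} and \eqref{eq:phi}. Thus $T_k:=p_k^3$ satisfies $T_{k+1}-T_k\sim(\gamma\Lambda/\tau)\log T_k$. The increments of $T_k/\log T_k$ then tend to $\gamma\Lambda/\tau$, which gives $T_k\sim(\gamma\Lambda/\tau)k\log k$.
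\end{proof}

\begin{corollary}\label{cor:l1}
Let $h=\|\cdot\|_1$ and $0<\gamma<\gamma_0$. Suppose that no vector in $\{0,\pm1\}^n$ has positive margin. Then case (c) holds for every $x_0$ with $\Phi(x_0)\le\bar P$, and the normalized margin satisfies $m(\theta_k)\asymp k^{-1/3}\log^{2/3}k$.
\end{corollary}

\begin{proof}
If $0\in\partial R(\theta)$, then $R(\theta)\theta\in\partial\|\cdot\|_1(\theta)$, so all nonzero entries of $\theta$ have the same modulus. This excludes (b).
\end{proof}

The corollary applies to Example~\ref{ex:two}. There $\mathcal C_0$ is spanned by $(3,1)$ and $(2,1)$. At the corresponding unit vectors, $\nabla R$ equals $a_1/5$ and $-a_2/5$, and it does not vanish in between. So $(3,1)/\sqrt{10}$ is the only stationary direction, and $\Lambda=1/5$.

The corollary also applies to random data. Let $K=2$, let $a_1,\dots,a_N$ be independent standard Gaussian vectors, and let $N/n$ tend to a limit in $(\log_23,\,2)$. The data are separable with probability tending to one \cite{Wendel}, while a separator in $\{0,\pm1\}^n$ exists with probability at most $3^n2^{-N}\to0$.

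\begin{remark}
In case (c) the multipliers converge, since $\zeta_k\to0$ and $F_i(x_k)\to1$. Only $x_k$ is unbounded. Also $\sum E_k^2=\infty$ while $\sum D_k^2<\infty$. Hence no error bound $E_{k+1}^\omega\le CD_k$ with $\omega\in[0,1)$, of the kind used in \cite{LCDSJ,ZZZ}, holds along the run.
\end{remark}

\begin{remark}
If the $a_j$ do not span $\R^n$, it may happen that $a_j^\top\theta^*=0$ for all $j$. The predictions on the data are then governed by the second term $v_k\log g_k$. For example, let $h=\|\cdot\|_1$, and let $\theta^*$ be the coordinate vector of a feature that vanishes on all samples. Then \eqref{eq:LP} is the $\ell_1$ maximum-margin problem for the other coordinates.
\end{remark}

\subsection{Selection of the limit under weak regularization}

\begin{lemma}[Local minimizers attract]\label{lem:trap}
Let the unit vector $\theta^*$ be a local minimizer of $R$ on $\mathcal C_0$. There are $\delta,\hat g>0$, independent of $\gamma$ and $x_0$, with the following property. If for some $k$,
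\[
\|\theta_k-\theta^*\|\le\delta,\qquad P_k\le\gamma(R(\theta^*)+\delta),\qquad g_k\ge\hat g,
\]
then $g_l\to\infty$ and $\theta_l\to\theta^*$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:stat}, there is $\varepsilon>0$ such that, among the unit vectors of $\mathcal C_0$ within distance $2\varepsilon$, the vector $\theta^*$ is the only stationary direction and the only minimizer of $R$. By compactness, there is $\delta\in(0,\varepsilon)$ such that $R(\theta)>R(\theta^*)+\delta$ for all unit vectors with $\varepsilon\le\|\theta-\theta^*\|\le2\varepsilon$ and $m(\theta)\ge-\delta$.

For large $\hat g$, Lemma~\ref{lem:escape}(iii) and \eqref{eq:level} give $g_l\to\infty$, $m(\theta_l)\ge-\delta$ and $\|\theta_{l+1}-\theta_l\|\le\varepsilon$ for all $l\ge k$. Since $R(\theta_l)\le P_k/\gamma$, the directions stay within distance $\varepsilon$ of $\theta^*$. Now apply Lemma~\ref{lem:dir}.
\end{proof}

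Large multiples of separators near $\theta^*$ satisfy these conditions strictly. Hence every local minimizer with $\gamma R(\theta^*)<\bar P$ attracts an open set of initial points.

For $h=\|\cdot\|_1$, a local minimizer with $s$ nonzero entries has $|J(\theta^*)|\ge s-1$. Otherwise some $v\ne0$, supported where $\theta^*$ is, would be orthogonal to $\theta^*$ and to all $a_j$ with $j\in J(\theta^*)$. One of the points $\theta^*\pm tv$ would then have a smaller ratio. In binary classification, at least $s-1$ samples therefore lie on the decision boundary of such a limit.

We now let $\gamma\to0$. Let $w^\circ$ be the point of least norm in $\mathcal C_1$, which is the maximum-margin classifier. With $N_{\mathcal C_1}$ denoting the normal cone, consider
\begin{equation}\label{eq:flow}
\dot w(\sigma)\in-\partial R(w(\sigma))-N_{\mathcal C_1}(w(\sigma)),\qquad w(0)=w^\circ.
\end{equation}
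By Lemma~\ref{lem:R}(iii), $R+C\|\cdot\|^2$ is convex on $\mathcal C_1$. Thus $\partial R+N_{\mathcal C_1}$ becomes maximal monotone after adding a multiple of the identity. For such operators, \eqref{eq:flow} has a unique solution, and it is Lipschitz on bounded intervals \cite[Chapter III]{Brezis}. The curve $w$ depends only on the data and on $h$.

\begin{theorem}\label{thm:small}
Fix $x_0$ with $L(x_0)<\bar P$, and fix $\tau\ge\tau_0$ and $T>0$. Write $\ell_\gamma:=\log(1/\gamma)$. Then the following hold for all sufficiently small $\gamma$.
\begin{enumerate}[(i)]
\item With $C$ independent of $\gamma$,
\[
\Big\|\frac{x_k}{\ell_\gamma}-w\Big(\frac{\gamma k}{\tau\ell_\gamma^2}\Big)\Big\|\le\frac C{\sqrt{\ell_\gamma}}
\qquad\text{for}\quad \frac1\gamma\le k\le\frac{T\tau\ell_\gamma^2}{\gamma}.
\]
\item If the closure of $\{w(\sigma)/\|w(\sigma)\|:\sigma\ge0\}$ contains a local minimizer $\theta^*$ of $R$ on $\mathcal C_0$, then $\theta_k\to\theta^*$ as $k\to\infty$.
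\end{enumerate}
\end{theorem}

\begin{proof}
Constants may depend on $x_0$ and $T$, but not on $\gamma$. Define $\ell>1$ by $\ell e^{-\ell}=\gamma$, so that $\ell=\ell_\gamma+\log\ell$. Since $w$ is Lipschitz on $[0,T]$, it suffices to prove (i) with $\ell$ in place of $\ell_\gamma$. Put $\alpha:=\gamma/(\tau\ell^2)$, $k_0:=\lceil1/\gamma\rceil$ and $k_1:=\lfloor T/\alpha\rfloor$. By \eqref{eq:inexact},
\begin{equation}\label{eq:errors}
\sum_{k\le k_1}\|e_k\|\le C+C\gamma\sqrt{k_1}\le C.
\end{equation}
Pair \eqref{eq:inexact} with $x_{k+1}-v$. Since $L$ is convex and $\nabla L$ is $\tau$-Lipschitz, every $v\in\R^n$ satisfies
\begin{equation}\label{eq:EVI}
\tfrac\tau2\big(\|x_{k+1}-v\|^2-\|x_k-v\|^2\big)\le L(v)-L(x_{k+1})+\ip{\gamma\xi_{k+1}-e_k}{v-x_{k+1}}.
\end{equation}
For any fixed $A>0$, the function $A(\log t)_+-ct$ is bounded above on $(0,\infty)$. Taking $t=e^{b-m(x_k)}$ and using \eqref{eq:level}, we get
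\begin{equation}\label{eq:barrier}
Ae^{-b}\,(b-m(x_k))_+\le\tfrac12L(x_k)+C_Ae^{-b}\qquad\text{for all }b\in\R .
\end{equation}

\emph{First phase.} As in \cite{Soudry}, we compare $x_k$ with $v_k:=w^\circ\log(k+1)$. Let $z_k:=x_k-v_k$. The optimality conditions for $w^\circ$ give $w^\circ=\sum\mu_ja_j$ with $\mu\ge0$ and $\sum\mu_j=\|w^\circ\|^2$. Hence $\ip{w^\circ}x\ge\|w^\circ\|^2m(x)$, and
\[
\|z_{k+1}\|^2-\|x_{k+1}-v_k\|^2\le2\ip{v_{k+1}-x_{k+1}}{v_{k+1}-v_k}\le\frac C{k+2}\big(\log(k+2)-m(x_{k+1})\big)_+ .
\]
Combine this with \eqref{eq:EVI} for $v=v_k$, with $L(v_k)\le C/(k+1)$, and with \eqref{eq:barrier} for $b=\log(k+2)$. We obtain
\[
\|z_{k+1}\|^2\le\|z_k\|^2+\frac C{k+1}+C(\gamma+\|e_k\|)(1+\|z_{k+1}\|).
\]
By \eqref{eq:errors}, $M:=\max_{k\le k_0}\|z_k\|$ satisfies $M^2\le C\ell+CM$. Thus $x_{k_0}=\ell w^\circ+O(\sqrt\ell)$. By Lemma~\ref{lem:escape}(iii), $g_k\ge c\ell$ for all $k\ge k_0$.

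\emph{Second phase.} Let $X_k:=x_k/\ell$, $w_k:=w(\alpha k)$ and $\delta_k:=\|X_k-w_k\|$. Then $\delta_{k_0}^2\le C/\ell$. For $k_0\le k<k_1$, take $v=\ell w_k$ in \eqref{eq:EVI} and divide by $\tau\ell^2$. Since $L(v)\le Ce^{-\ell}=C\gamma/\ell$, Lemma~\ref{lem:R}(iii) gives
\begin{multline*}
\tfrac12\big(\|X_{k+1}-w_k\|^2-\delta_k^2\big)\le
\alpha\Big(R(w_k)-R(X_{k+1})-\frac{L(x_{k+1})}\gamma+C\delta_{k+1}^2+\frac C\ell\Big)\\
+\frac{C\|e_k\|}\ell(1+\delta_{k+1}^2).
\end{multline*}
Here we used $\|w_{k+1}-w_k\|\le C\alpha\le C/\ell$.

For almost every $\sigma\le T$, we have $\dot w=-\xi+\sum\mu_ja_j$, where $\xi\in\partial R(w)$, $\mu\ge0$, and $\mu_j=0$ unless $a_j^\top w=1$. The $\mu_j$ are bounded, because $\dot w$ and $\xi$ are bounded and the data are separable. By Lemma~\ref{lem:R}(iii), every $X\ne0$ satisfies
\[
\ip{\dot w}{w-X}\le R(X)-R(w)+C\|X-w\|^2+C(1-m(X))_+ .
\]
Take $X=X_{k+1}$. By \eqref{eq:barrier} with $b=\ell$, the last term is at most $L(x_{k+1})/(2\gamma)+C/\ell$. Integration over $[\alpha k,\alpha(k+1)]$ gives
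\[
\tfrac12\big(\delta_{k+1}^2-\|X_{k+1}-w_k\|^2\big)\le
\alpha\Big(R(X_{k+1})-R(w_k)+\frac{L(x_{k+1})}{2\gamma}+C\delta_{k+1}^2+\frac C\ell\Big).
\]
Adding the two estimates yields
\[
\delta_{k+1}^2+\frac\alpha\gamma L(x_{k+1})\le\delta_k^2+C\Big(\alpha+\frac{\|e_k\|}\ell\Big)\delta_{k+1}^2+\frac C\ell(\alpha+\|e_k\|).
\]
The discrete Gronwall inequality and \eqref{eq:errors} give
\begin{equation}\label{eq:gronwall}
\max_{k_0\le k\le k_1}\delta_k^2+\frac\alpha\gamma\sum_{k_0<k\le k_1}L(x_k)\le\frac C\ell .
\end{equation}
This proves (i).

For (ii), take $\delta$ from Lemma~\ref{lem:trap}. Choose $0<T_1<T_2$ such that $w/\|w\|$ is within $\delta/2$ of $\theta^*$ and $R(w)\le R(\theta^*)+\delta/2$ on $[T_1,T_2]$. Apply \eqref{eq:gronwall} with $T=T_2$, and recall that $\sum\|\zeta_k\|^2\le C$. The average of $(L(x_k)+\|\zeta_k\|^2)/\gamma$ over the indices with $\alpha k\in[T_1,T_2]$ is then $O(1/\ell)$. For small $\gamma$, one of these indices satisfies the hypotheses of Lemma~\ref{lem:trap}.
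\end{proof}

In particular, the direction is close to that of $w^\circ$ as long as $1/\gamma\le k\ll\ell_\gamma^2/\gamma$. The collapse in Theorem~\ref{thm:main}(c) begins only after this plateau.

\section{Homogeneous networks}\label{sec:deep}

We now replace $a_j^\top x$, in the definitions of $L$, $q_j$, $m$ and $J$, by functions $m_j(x)$ that are locally Lipschitz, semialgebraic and positively homogeneous of degree $\nu\ge1$. Bias-free ReLU networks of depth $\nu$ are of this form. Let $R$ be any bounded, locally Lipschitz, semialgebraic function on an open cone $\mathcal U\subseteq\R^n\setminus\{0\}$ with $R(tx)=R(x)$ for $t>0$. Examples are layerwise $\ell_1/\ell_2$ ratios and stable ranks.

Write $\partial^\circ$ for the Clarke subdifferential. Let $x:[0,\infty)\to\mathcal U$ be locally absolutely continuous with
\begin{equation}\label{eq:deep}
\dot x\in\sum_jq_j(x)\,\partial^\circ m_j(x)-\gamma\,\partial^\circ R(x)\qquad\text{a.e.}
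\end{equation}
Put $g(t):=\|x(t)\|$ and $\theta(t):=x(t)/g(t)$, and let $\Omega$ be the set of cluster points of $\theta(t)$ as $t\to\infty$. A \emph{multiplier} at $\theta$ is a vector $\mu\ge0$, supported on $J(\theta)$, with $0\in\partial^\circ R(\theta)-\sum\mu_j\partial^\circ m_j(\theta)$. We call $\theta$ \emph{qualified} if $0\notin\operatorname{conv}\bigcup_{j\in J(\theta)}\partial^\circ m_j(\theta)$. This is the Mangasarian--Fromovitz condition, and it holds if $J(\theta)=\emptyset$.

A locally Lipschitz semialgebraic function $\varphi$ satisfies $\frac d{dt}\varphi(x(t))=\ip{\xi}{\dot x(t)}$ for almost every $t$ and all $\xi\in\partial^\circ\varphi(x(t))$ \cite[Theorem 5.8]{DDKL}. Euler's identity passes to Clarke subgradients by taking limits and convex hulls. Hence
\begin{equation}\label{eq:euler}
\tfrac d{dt}\Phi(x)=-\|\dot x\|^2,\qquad g\dot g=\nu\sum_jq_j(x)m_j(x).
\end{equation}
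If $L(x(0))+\gamma(\sup R-\inf R)<(\log2)/N$, then $m(x(t))\ge c$ for all $t$, and \eqref{eq:euler} forces $g(t)\to\infty$. This is the analogue of the initial condition in \cite{LyuLi,JT}.

\begin{theorem}\label{thm:deep}
Suppose that $g(t)\to\infty$ and $\Omega\subseteq\mathcal U$.
\begin{enumerate}[(i)]
\item Every $\theta\in\Omega$ has $m(\theta)\ge0$, and every qualified $\theta\in\Omega$ has a multiplier. In particular, if $0\notin\partial^\circ R(\theta)$ for all $\theta\in\Omega$, then the normalized margin $m(\theta(t))$ tends to zero.
\item Suppose that every $\theta\in\Omega$ is qualified and has $0\notin\partial^\circ R(\theta)$. Let $\Lambda_-$ and $\Lambda_+$ be the infimum and supremum of $\sum\mu_j$ over all multipliers at points of $\Omega$. Then $0<\Lambda_-\le\Lambda_+<\infty$, and
\[
\gamma\nu^2\Lambda_-\le\liminf_{t\to\infty}\frac{g(t)^{\nu+2}}{t\log t}\le\limsup_{t\to\infty}\frac{g(t)^{\nu+2}}{t\log t}\le\gamma\nu^2\Lambda_+ .
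\]
\end{enumerate}
\end{theorem}

\begin{proof}
We consider only times at which \eqref{eq:deep} and \eqref{eq:euler} hold. By \eqref{eq:euler}, the loss is bounded and $\int_0^\infty\|\dot x\|^2dt<\infty$. Hence $m(x(t))\ge-C$, so $m\ge0$ on $\Omega$. As in Lemma~\ref{lem:y}, $g(t)^2=o(t)$. Put $\mu_j(t):=g^\nu q_j(x)/\gamma$ and $\varepsilon(t):=g\|\dot x\|$. By homogeneity,
\begin{equation}\label{eq:scaled}
g\dot x/\gamma\in\sum_j\mu_j(t)\,\partial^\circ m_j(\theta(t))-\partial^\circ R(\theta(t)).
\end{equation}

Let $t_l\to\infty$ and $\theta(t_l)\to\theta$, with $\theta$ qualified. Then $\mu_j(t_l)\to0$ for $j\notin J(\theta)$. The Clarke subdifferentials are locally bounded and have closed graphs, which gives two facts.
\begin{enumerate}[(A)]
\item $\sum\mu_j(t_l)=O(1+\varepsilon(t_l))$. Otherwise, dividing \eqref{eq:scaled} by $\sum\mu_j(t_l)$ and passing to a subsequential limit would contradict qualification.
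\item If $\varepsilon(t_l)\to0$, then every cluster point of $\mu(t_l)$ is a multiplier at $\theta$.
\end{enumerate}

(i) Suppose that a qualified $\theta\in\Omega$ has no multiplier. By (A) and (B), $\varepsilon(t)\ge c$ whenever $t$ is large and $\theta(t)$ is near $\theta$. At such times,
\[
-\tfrac d{dt}\Phi(x)\ge c\|\dot x\|/g\ge c\big(\|\dot\theta\|+|\tfrac d{dt}\log g|\big).
\]
As in Lemma~\ref{lem:dir}, this traps $\theta(t)$ near $\theta$ and bounds $\log g$, a contradiction. If $m(\theta)>0$, then $\theta$ is qualified, and the existence of a multiplier means that $0\in\partial^\circ R(\theta)$.

(ii) The bounds on $\Lambda_\pm$ follow from the compactness of $\Omega$ by the same limit arguments. By (A), $\sum\mu_j(t)\le C(1+\varepsilon(t))$ for large $t$. Let $\Psi(t):=\int_2^{g(t)}s^{\nu+1}/\log s\,ds$. By \eqref{eq:euler},
\[
\dot\Psi=\frac{\gamma\nu}{\log g}\sum_j\mu_jm_j(x).
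\]
The terms with $m_j(x)>2\nu\log g$ contribute $o(1)$, because $q_j\le e^{-m_j(x)}$. Hence $|\dot\Psi|\le C(1+\varepsilon)$ for large $t$.

At times with $\varepsilon\le1$, the vector $\mu$ is bounded. Then $Q=O(g^{-\nu})$, so $m_j(x)=\nu\log g-\log\mu_j+O(1)$ and $\dot\Psi=\gamma\nu^2\sum\mu_j+o(1)$. Given $\eta>0$, fact (B) therefore provides $\varepsilon_0\in(0,1]$ such that $\dot\Psi$ is within $\eta$ of $I:=\gamma\nu^2[\Lambda_-,\Lambda_+]$ whenever $t$ is large and $\varepsilon(t)\le\varepsilon_0$. Combining the two estimates gives, for large $t$,
\[
\dist(\dot\Psi,I)\le\eta+C_\eta\,\varepsilon(t)^2 .
\]
Now $\int_0^t\varepsilon^2\le\max_{[0,t]}g^2\cdot\int_0^\infty\|\dot x\|^2=o(t)$. Hence $\dist(\Psi(t)/t,I)\to0$. Since $\Psi\sim g^{\nu+2}/\log(g^{\nu+2})$, we get $\log(g^{\nu+2})\sim\log t$, and the claim follows.
\end{proof}

\begin{example}
Consider a two-layer leaky ReLU network without biases, with first layer $V$ and output weights $b$. Suppose that the data are binary and linearly separated by a vector $w^\circ$, and let $R=\|V\|_1/\|V\|_F$ with the entrywise $\ell_1$ norm. Euler's identity for each layer shows that $\|V\|_F^2-\|b\|^2$ is conserved. If $g\to\infty$, then $\|V\|_F^2=\|b\|^2=1/2$ on $\Omega$, so $\Omega\subseteq\mathcal U=\{V\ne0\}$. The direction that moves row $l$ of $V$ by $b_lw^\circ$ has positive inner product with every subgradient of every $m_j$. Thus all points of $\Omega$ are qualified. Either some cluster point of $V/\|V\|_F$ is proportional to a matrix with entries in $\{0,\pm1\}$, or the normalized margin tends to zero and $g(t)\asymp(t\log t)^{1/4}$.
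\end{example}

\section{Conclusions}\label{sec:con}

On separable data with weak fractional regularization, the boundedness assumption of the KL theory fails. We have described the iterates without it. They first reach the maximum-margin classifier and then follow the constrained flow \eqref{eq:flow}. Unless their limiting direction is a critical point of the ratio, they escape at the rate $(k\log k)^{1/3}$ toward a direction of zero margin. In continuous time, the same mechanism gives the exponent $1/(\nu+2)$ for networks of degree $\nu$.

The results have three limitations. The threshold $\tau_0$ given by the proof is conservative. We have not shown that saddle directions are avoided from almost every initial point. Finally, the discrete analysis covers only linear classifiers on separable data.

\end{document}
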